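\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mS}{\mathcal{S}}

\title{A short proof of ergodicity for positive linear processes\\ with affine control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the maximal growth of $\la m,x(t)\ra$ along the solutions of $\dot x=(G+\alpha(t)F)x$, with $0\le a\le\alpha(t)\le A$. The matrices $G$ and $F$ have nonnegative off-diagonal entries, and $m$ is a positive vector such that $m^TF=0$. Calvez and Gabriel proved, in dimension three and under five hypotheses, that the normalized discounted value of this problem converges uniformly on the simplex to a constant. We give a self-contained proof, valid in every dimension, which replaces these five hypotheses by the irreducibility of $G+AF$. It consists of two lemmas of a few lines each: the oscillation of the discounted value is bounded, and its normalized supremum is monotone in the discount rate. The same lemmas give explicit error bounds, for the discounted problem and in finite horizon.
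\end{abstract}

\section{Introduction}

This note is about the long-time optimal control of the linear system
\begin{equation}\label{eq:syst}
\left\{\begin{array}{l}
\dot x_\alpha(t)=(G+\alpha(t)F)\,x_\alpha(t)\,,\vspace{1mm}\\
x_\alpha(0)=x\in(\RR_+)^n\setminus\{0\}\,.
\end{array}\right.
\end{equation}
The off-diagonal entries of the $n\times n$ matrices $G$ and $F$ are nonnegative. A control is a measurable function $\alpha:\RR_+\to[a,A]$, where $0\le a\le A<+\infty$. Given a positive vector $m$ with $m^TF=0$, the best reward at time $T$ is
\[ V(T,x)=\sup_\alpha\,\la m,x_\alpha(T)\ra\,. \]
For a constant or a periodic control, the growth rate is described by a Perron or a Floquet eigenvalue. Calvez and Gabriel \cite{CG} showed, for $n=3$ and under hypotheses recalled below, that the optimal growth is also described by a single number $\lambda_{HJ}$. Their main result \cite[Theorem 3.2]{CG} concerns the value $u_\eps$ of the associated problem with discount rate $\eps$, defined in \eqref{eq:values}. It states that
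\begin{equation}\label{eq:goal}
\lim_{\eps\to0}\eps u_\eps(y)=\lambda_{HJ}\quad\text{uniformly on }\ \mS=\{y\ge0\;:\;\la m,y\ra=1\}\,.
\end{equation}
They deduce that $\frac1T\log V(T,x)\to\lambda_{HJ}$ as $T\to+\infty$.

We give an elementary proof of both statements, for any $n$, when $G+AF$ is irreducible. The idea is that one never has to steer a point $y\in\mS$ onto another point $z\in\mS$. It is enough to steer $y$ \emph{above a fixed multiple} of $z$, and the constant control $A$ does this in one unit of time. From then on the trajectory of $y$ can copy any control designed for $z$, and it only loses a fixed factor.

\subsubsection*{Motivations and earlier work}

The model example of \cite{CG} describes the amplification of prion polymers of three sizes:
\begin{equation}\label{eq:example}
G=\begin{pmatrix}-\tau_1&0&0\\ \tau_1&-\tau_2&0\\ 0&\tau_2&0\end{pmatrix},\qquad
F=\begin{pmatrix}0&2\beta_2&\beta_3\\ 0&-\beta_2&\beta_3\\ 0&0&-\beta_3\end{pmatrix},\qquad
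m=\begin{pmatrix}1\\2\\3\end{pmatrix},
\end{equation}
with positive growth rates $\tau_i$ and fragmentation rates $\beta_i$. The limit \eqref{eq:goal} is the ergodic problem for a Hamilton-Jacobi equation on $\mS$ whose Hamiltonian is not coercive. Following Arisawa \cite{Arisawa}, the proof in \cite{CG} builds a subset of $\mS$ in which the system is controllable, and shows that nearly optimal trajectories enter it. This takes seven steps and relies on the geometry of the plane.

The closest earlier work, and the shortest treatment of this problem that we know of, is due to Calvez, Gabriel and Gaubert \cite{CGG}. They consider a compact set of matrices with nonnegative off-diagonal entries, all irreducible, in any dimension. They show that the flow is uniformly positive, deduce from the Birkhoff-Hopf theorem that it contracts Hilbert's projective metric, and estimate the Lipschitz constant of the reward in this metric. A vanishing discount argument then produces a solution of the ergodic equation, whose eigenvalue is shown to be unique. This gives more than \eqref{eq:goal}, namely a Lipschitz eigenvector, which we do not construct.

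Another route goes through the theory of switched systems. Irreducible positive systems admit monotone extremal norms (Mason and Wirth \cite{MW}) and monotone invariant norms (Guglielmi, Laglia and Protasov \cite{GLP}). An invariant norm gives the growth of $V(T,x)$ up to constant factors, and a Tauberian theorem \cite{Arisawa,OBV} then gives \eqref{eq:goal}. Our contribution is therefore the proof, rather than the range of validity of the result. It uses no controllability, contraction estimate, extraction of subsequences, viscosity solution, invariant norm or Tauberian theorem. Even the Perron-Frobenius theorem is not needed.

The ingredients, taken separately, are classical. The inequality \eqref{eq:dom} is the analogue of the one used in the proof of \cite[Theorem 3.2]{MW}, and a version of it serves in \cite[Lemma 2.4]{Maiale} to compare initial data for the minimal growth rate. Comparing orbits through order and homogeneity is a basic device of nonlinear Perron-Frobenius theory \cite{GG}. The integration by parts \eqref{eq:abel} can be found in \cite[Lemma 2]{OBV}, and Gr\"une and Wirth \cite{GW} use it to obtain linear rates of convergence under controllability assumptions. Lemma \ref{lem:mono} is the standard resolvent identity, written along a trajectory. What shortens the proof is that, in the form \eqref{eq:abel}, the discounted reward is an order-preserving function of the initial vector, so that \eqref{eq:dom} applies to it directly.

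\subsubsection*{Main assumption}

In the setting described above, we only require the following.
\begin{description}
\item[(H)] The matrix $G+AF$ is irreducible.
\end{description}
The five hypotheses of \cite{CG} imply {\bf (H)}. Indeed, their (H1) asks in particular that $G+\alpha F$ be irreducible for every $\alpha>0$, and their (H2) asks that the Perron eigenvalue be maximal at some positive $\alpha^*\in(a,A)$, so that $A>0$. Their (H3)--(H5) concern the position of the Perron eigenvectors and of certain trajectories, and play no role here. The positivity of $m$ means that $\mS$ is compact, as it is taken to be in \cite{CG}. We check in Section \ref{sec:disc} that \eqref{eq:goal} would be false otherwise.

\bigskip

Section \ref{sec:HJB} contains the statements and their complete proofs. Section \ref{sec:disc} discusses the assumptions.

\section{Optimal control and the ergodic problem}\label{sec:HJB}

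\subsection{Reduction to the simplex}

Inequalities between vectors or matrices are understood entry by entry. We write the solution of \eqref{eq:syst} as $x_\alpha(t)=R_\alpha(t)x$. Choose $\kappa$ such that $G+\alpha F+\kappa I\ge0$ for all $\alpha\in[a,A]$. The Picard series of $e^{\kappa t}R_\alpha(t)$ starts with $I$ and has nonnegative terms, hence
\begin{equation}\label{eq:pos}
R_\alpha(t)\ge e^{-\kappa t}I\ge0\,.
\end{equation}
For the constant control $A$ this series is $\sum_k t^kN^k/k!$, with $N=G+AF+\kappa I$. Under {\bf (H)}, each entry is positive in some power of $N$. Thus all the entries of $e^{t(G+AF)}$ are positive for $t>0$.

For $y\in\mS$, the projected trajectory $y_\alpha(t)=R_\alpha(t)y/\la m,R_\alpha(t)y\ra$ stays in $\mS$ by \eqref{eq:pos}. Since $m^TF=0$, it is the solution of
\[ \dot y_\alpha=(G+\alpha(t)F)y_\alpha-L(y_\alpha)\,y_\alpha\,,\quad y_\alpha(0)=y\,,\qquad\text{where } L(y)=\la m,Gy\ra\,, \]
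and the logarithm of the reward is
\begin{equation}\label{eq:g}
g_\alpha(t,y):=\log\la m,R_\alpha(t)y\ra=\int_0^tL(y_\alpha(s))\,ds\,.
\end{equation}
We set $\|L\|_\infty=\max_{\mS}|L|$.

\subsection{Notations and statement of the result}

As in \cite{CG}, the values in finite horizon and with discount rate $\eps>0$ are
\begin{equation}\label{eq:values}
u(T,y)=\sup_\alpha g_\alpha(T,y)\,,\qquad u_\eps(y)=\sup_\alpha J_\eps(y,\alpha)\,,\qquad J_\eps(y,\alpha)=\int_0^{\infty}e^{-\eps t}L(y_\alpha(t))\,dt\,.
\end{equation}
We shall use the constants
\[ c=\min_{i,j}\frac{m_iP_{ij}}{m_j}\,,\qquad C=\|L\|_\infty-\log c\,,\qquad\text{where } P=e^{G+AF}\,. \]
Under {\bf (H)} we have $c>0$, so that $C$ is finite.

\begin{theorem}[Ergodicity]\label{th:main}
Under {\bf (H)}, there is a constant $\lambda_{HJ}$ such that $\eps u_\eps\to\lambda_{HJ}$ uniformly on $\mS$ as $\eps\to0$.
\end{theorem}

\begin{corollary}[Error bounds]\label{cor:rate}
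Under {\bf (H)}, for all $y\in\mS$, $T\ge0$ and $\eps>0$,
\[ |u(T,y)-\lambda_{HJ}T|\le C\qquad\text{and}\qquad|\eps u_\eps(y)-\lambda_{HJ}|\le C\eps\,. \]
\end{corollary}

The first bound contains \cite[Corollary 3.3]{CG}. By homogeneity, it says that $V(T,x)$ lies within a factor $e^{C}$ of $\la m,x\ra\,e^{\lambda_{HJ}T}$.

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{Step 1- The oscillation is bounded.}
By \eqref{eq:g} we have $g_\alpha(0,y)=0$ and $|g_\alpha(t,y)|\le\|L\|_\infty t$. An integration by parts therefore gives
\begin{equation}\label{eq:abel}
J_\eps(y,\alpha)=\int_0^\infty\eps e^{-\eps t}g_\alpha(t,y)\,dt\,.
\end{equation}

\begin{lemma}\label{lem:osc}
Under {\bf (H)}, we have $u_\eps(y)\ge u_\eps(z)-C$ for all $y,z\in\mS$ and $\eps>0$.
\end{lemma}

\begin{proof}
For each $i$ we have $m_i(Py)_i\ge c\sum_jm_jy_j=c\ge c\,m_iz_i$, that is,
\begin{equation}\label{eq:dom}
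Py\ge cz\,.
\end{equation}
Given a control $\alpha$, let $\beta(t)=A$ for $t<1$ and $\beta(t)=\alpha(t-1)$ for $t\ge1$. Since $R_\alpha(t)\ge0$,
\[ R_\beta(t+1)y=R_\alpha(t)Py\ge c\,R_\alpha(t)z\,. \]
Together with \eqref{eq:g}, this gives for all $t\ge0$
\[ g_\beta(t,y)\ge g_\beta(t+1,y)-\|L\|_\infty\ge g_\alpha(t,z)-C\,. \]
Integrating against the probability density $\eps e^{-\eps t}$, we get $u_\eps(y)\ge J_\eps(y,\beta)\ge J_\eps(z,\alpha)-C$. It remains to take the supremum over $\alpha$.
\end{proof}

\paragraph{Step 2- The normalized supremum is monotone.}
Let $\Lambda(\eps)=\eps\sup_{\mS}u_\eps$, and note that $|\Lambda(\eps)|\le\|L\|_\infty$.

\begin{lemma}\label{lem:mono}
If $0<\eps<\delta$, then $\Lambda(\eps)\le\Lambda(\delta)$.
\end{lemma}

\begin{proof}
Fix $y\in\mS$ and a control $\alpha$, and let
\[ h(t)=\int_t^\infty e^{-\delta(s-t)}L(y_\alpha(s))\,ds=J_\delta\big(y_\alpha(t),\alpha(t+\cdot)\big)\le\frac{\Lambda(\delta)}\delta\,. \]
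The function $h$ is bounded, and $L(y_\alpha)=\delta h-\dot h$. Integrating by parts,
\[ J_\eps(y,\alpha)=h(0)+(\delta-\eps)\int_0^\infty e^{-\eps t}h(t)\,dt\le\Big(1+\frac{\delta-\eps}\eps\Big)\frac{\Lambda(\delta)}\delta=\frac{\Lambda(\delta)}\eps\,. \]
Take the supremum over $y$ and $\alpha$.
\end{proof}

\paragraph{Step 3- Conclusion.}
Being bounded and monotone, $\Lambda(\eps)$ decreases to a finite limit $\lambda_{HJ}$ as $\eps$ decreases to $0$. By Lemma \ref{lem:osc},
\begin{equation}\label{eq:squeeze}
\Lambda(\eps)-C\eps\le\eps u_\eps(y)\le\Lambda(\eps)\qquad\text{for all }y\in\mS\,.
\end{equation}
This proves Theorem \ref{th:main}.\qed

\subsection{Proof of Corollary \ref{cor:rate}}

A control can be chosen independently before and after time $T$, so that
\[ u_\eps(y)=\sup_\alpha\left\{\int_0^Te^{-\eps t}L(y_\alpha(t))\,dt+e^{-\eps T}u_\eps(y_\alpha(T))\right\}. \]
Replacing $u_\eps(y_\alpha(T))$ by $u_\eps(y)$ changes the right-hand side by at most $C$, by Lemma \ref{lem:osc}. Replacing $e^{-\eps t}$ by $1$ in the integral changes it by at most $\eps T^2\|L\|_\infty$. Hence
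\[ \left|\frac{1-e^{-\eps T}}\eps\,\eps u_\eps(y)-u(T,y)\right|\le C+\eps T^2\|L\|_\infty\,. \]
Letting $\eps\to0$ with $T$ fixed gives the first bound. In particular $g_\alpha(t,y)\le\lambda_{HJ}t+C$ for every control, and \eqref{eq:abel} yields $\eps u_\eps(y)\le\lambda_{HJ}+C\eps$. Finally $\eps u_\eps(y)\ge\lambda_{HJ}-C\eps$ follows from \eqref{eq:squeeze}, since $\Lambda(\eps)\ge\lambda_{HJ}$.\qed

\section{Discussion and perspectives}\label{sec:disc}

In the example \eqref{eq:example}, the entries $(2,1)$, $(3,2)$ and $(1,3)$ of $G+AF$ are positive when $A>0$, so {\bf (H)} holds. The results thus apply to all positive rates, without the condition $\tau_2>2\tau_1$ or the numerical verification of (H4) used in \cite{CG}. They also allow $a=0$, although $G$ is reducible. We now review our own assumptions.

\begin{description}
\item[Irreducibility.] It cannot simply be dropped. If $F=0$ and $G=\mathrm{diag}(1,0,0)$, the vertices of $\mS$ are stationary, and $\eps u_\eps$ equals $1$ at one of them and $0$ at the others. However, {\bf (H)} only serves to leave the boundary of $\mS$. If $y\in\mS$ has positive entries, then $y\ge c_yz$ for all $z\in\mS$, with $c_y=\min_im_iy_i$. So \eqref{eq:pos} and \eqref{eq:abel} give $u_\eps(y)\ge u_\eps(z)+\log c_y$. Since Lemma \ref{lem:mono} does not use {\bf (H)}, the function $\eps u_\eps$ always converges to a constant, locally uniformly in the relative interior of $\mS$.

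\item[Positivity of $m$.] Suppose that {\bf (H)} holds, and that $m\ge0$ is nonzero with $m_i=0$. Let $\mathbf e_i$ be the $i$-th vector of the canonical basis, and $y\in\mS$. Then $y+s\mathbf e_i\in\mS$ for all $s\ge0$. For the constant control $A$ and each $t>0$, the quantity $g_A(t,y+s\mathbf e_i)$ is at least $-\kappa t$, and it increases to $+\infty$ with $s$. For fixed $s$ it grows at most linearly in $t$, so \eqref{eq:abel} is still valid. By monotone convergence, $u_\eps$ is unbounded on $\mS$ for every $\eps$, and \eqref{eq:goal} fails.

\item[Affine structure.] It is not essential, and neither is the relation $m^TF=0$. Consider $\dot x=M(t)x$, where $M(t)$ ranges over a bounded set of matrices with nonnegative off-diagonal entries, one of which, $M_0$, is irreducible. Take $\la m,M(t)y(t)\ra$ as running reward, and $P=e^{M_0}$. The proofs of Section \ref{sec:HJB} apply unchanged, with $\|L\|_\infty$ the supremum of $|\la m,My\ra|$ over this set and over $\mS$.
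\end{description}

Our argument does not describe the optimal controls. In particular it leaves aside the equality between $\lambda_{HJ}$ and the best Perron eigenvalue, observed numerically in \cite{CG} for the example \eqref{eq:example}. For general matrices of size three this equality can fail, see the discussion in \cite{CGG}.

\end{document}
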